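\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\step}[1]{\smallskip\noindent\underline{#1:}}

\title{Event-triggered transmission with many sensors:\\ a dimension-free competitive ratio under a margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an exponentially stable linear loop whose $q$ scalar outputs reach the controller in separate packets, and we ask how close a causal policy can come to the least possible number of packets. The sensors share a clock, the state and two sums of their errors, and they may send values other than raw samples. We construct a deterministic policy that enforces a Lyapunov test and guarantees exponential stability with a dwell time. For every initial state, disturbance and horizon, it sends at most $c\,\varepsilon^{-2}\log^2(2/\varepsilon)$ times as many packets as any schedule, chosen in hindsight, that passes the test with relative margin $\varepsilon$ along the same trajectory. The constant $c$ depends neither on $q$ nor on the plant. For deterministic policies, a margin is necessary and the exponent of $\varepsilon$ is optimal. A second policy competes with bounded clairvoyant inputs that generate their own trajectories and keep the state near the nominal one. It requires a bounded nominal output, loses a constant factor in accuracy and, unless the open loop is exponentially stable, adds a fixed periodic traffic.
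\end{abstract}

\section{Introduction}
\label{sec:intro}

When the measurements of a control system travel over a digital channel, every packet has a cost, and event-triggered control tries to send only the packets that stability requires. In the standard design, a Lyapunov argument gives a test on the state and on the value held by the controller, and a transmission occurs when the test is about to fail \cite{Tab07}. With many sensors, such a test says when the channel must be used, but not which sensors should use it.

Forni, Galeani, Ne\v{s}i\'c and Zaccarian \cite{FGNZ} studied this situation for linear loops. Their aim was to make the sensors as lazy as stability permits while leaving the controller unchanged, and they gave two policies. In the synchronous one, all sensors transmit when a common test fails. In the asynchronous one, the decay of the Lyapunov function is divided among the sensors by weights, and each sensor watches its own share. They noted that the second policy does not subsume the first and that the weights may be changed at run time. Neither policy comes with a bound relating its traffic to the least traffic possible.

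Here we look for such a bound on each individual run. A causal policy is \emph{$\Gamma$-competitive} if it never sends more than $\Gamma$ times as many packets as the best schedule designed in hindsight. That schedule is centralized, knows the future, and chooses freely the instants, the sensors and the transmitted values. It may update very few sensors out of very many, and a causal policy does not know which ones. One might therefore expect $\Gamma$ to grow with the number $q$ of sensors.

We show that $\Gamma$ can be made independent of $q$, provided that the competing schedule meets its specification with a margin. Our policies are deterministic, act at the ticks of a common clock, and may send values other than raw samples. The results are as follows.
\begin{itemize}
\item \emph{Tracking convex tests.} A sequence of compact convex subsets of $\real^q$ can be followed causally with at most $c\,\varepsilon^{-2}\log^2(2/\varepsilon)$ times the coordinate changes of any sequence that stays inside them with relative margin $\varepsilon$, where $c$ is universal (Theorem~\ref{thm:track}).
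\item \emph{State feedback.} For every exponentially stable linear loop, this gives a policy with a dwell time that preserves exponential stability. It attains the same ratio against all schedules that pass a stricter Lyapunov test along the realized trajectory (Theorem~\ref{thm:state}).
\item \emph{Output feedback.} If the nominal output is bounded, a second policy competes with all bounded inputs that keep the state within a given distance of the nominal one, each on its own trajectory. The distance is enlarged by a constant factor, and a periodic traffic is added unless the open loop is exponentially stable (Theorem~\ref{thm:output}).
\item \emph{Lower bounds.} For deterministic policies, the factor $\varepsilon^{-2}$ cannot be improved in general. The ratio can be infinite if there is no margin, or if each sensor knows only its own measurement, the norm of the state and the past packets (Theorem~\ref{thm:lower}).
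\end{itemize}

Earlier decentralized policies, such as \cite{DBH17,FGNZ,MC14,MT11}, guarantee stability, performance and minimum inter-event times. In \cite{MT11} the local thresholds are adapted by a heuristic, and the search for more efficient adaptation rules is left open. Communication savings have been quantified for stochastic models \cite{AB02} and, through finite abstractions, for undisturbed synchronous loops \cite{GMM21}. Competitive bounds on the number of messages are known for signal tracking \cite{DEI06,TLT15,YZ09}. We know of no earlier bound, independent of the number of sensors, that compares the traffic of an event-triggered loop with the hindsight minimum. Remarks~\ref{rem:lit1} and~\ref{rem:lit2} give more detailed comparisons.

Sections~\ref{sec:notation} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:track} solves the tracking problem, and Sections~\ref{sec:state} and~\ref{sec:output} apply the solution by state and by output feedback. Section~\ref{sec:examples} contains the examples behind the lower bounds.

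\section{Notation and preliminaries}
\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\ball$ for the closed unit ball, and $|x|_P=(x^TPx)^{1/2}$. The indicator vector of an index set $S$ is $\mathbf 1_S$, and $\#S$ is its cardinality. The letter $c$ denotes universal constants. Hybrid dynamics are described by flows and jumps, as in \cite{GST12}.

A \emph{schedule} is a right-continuous, piecewise constant signal $u$ with values in $\real^q$ and $u(0^-)=0$. Its number of packets up to time $T$ is
\[
N_T(u):=\#\{(i,t)\,:\,0\le t\le T,\ u_i(t)\ne u_i(t^-)\}.
\]
Likewise, for a finite sequence $u[0],\dots,u[k]$, with $u[-1]=0$, we set
\[
N(u):=\#\{(i,j)\,:\,0\le j\le k,\ u_i[j]\neq u_i[j-1]\}.
\]
Sampling a schedule at finitely many increasing instants of $[0,T]$ gives a sequence whose count is at most $N_T(u)$.

\section{The closed-loop system}
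\label{sec:model}

As in \cite{FGNZ}, the controller and the plant form a single cascade, to which we add a disturbance:
\begin{equation}
\label{eq:plant}
\dot x=Ax+B\nu+w,\qquad y=Cx .
\end{equation}
Here $x\in\real^n$, $\nu,y\in\real^q$, $B\ne0$, and $w$ is measurable and locally bounded. The \emph{nominal loop} is obtained from $\nu=y$. The following holds throughout.

\begin{assumption}
\label{ass:stable}
The matrix $F:=A+BC$ is Hurwitz.
\end{assumption}

When the channel is present, $\nu$ is a schedule. Its component $\nu_i$ is the last value received from sensor $i$, and $e:=\nu-y$ is the error. Our policies modify $\nu$ only at the \emph{ticks} $t_k=k\Delta$, $k=0,1,\dots$, as in periodic event-triggered control \cite{HDT13}. Each sensor sends at most one packet per tick, so $\Delta$ is a dwell time.

\begin{remark}
The sensors are located in one sensing node, as in \cite{FGNZ}. Only packets sent to the controller are counted. Computations within the node and transmissions are treated as instantaneous and exact.
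\end{remark}

\section{Tracking convex tests with few transmissions}
\label{sec:track}

\subsection{The tracking problem}

Fix a margin $\varepsilon\in(0,1]$. A \emph{request} is a pair $(K,\rho)$, where $\rho\ge0$ and $K\subset\rho\ball\subset\real^q$ is a closed convex set whose \emph{core}
\[
K^\circ:=\{u\,:\,u+\varepsilon\rho\ball\subset K\}
\]
is nonempty. Requests $(K[k],\rho[k])$ arrive one at a time, and each must be answered by a point $v[k]\in K[k]$ before the next is revealed. A request may depend on the previous answers. No relation is assumed between consecutive sets or consecutive radii.

\subsection{The tracking policy}

Each sensor writes its value as a sum of contributions at dyadic scales, with one counter per scale. A counter moves only after enough evidence has accumulated in one direction.

\medskip\noindent\textbf{(T1)} Let $\eta:=\varepsilon/8$, and let $J$ be the smallest positive integer such that
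\begin{equation}
\label{eq:J}
\varepsilon^2J^2\ge64(4+\log_2J).
\end{equation}
Define thresholds by $\beta_0:=0$ and $\beta_{z+1}:=\beta_z+\frac1{2z+1}$ for $0\le z<J$.

\medskip\noindent\textbf{(T2)} Sensor $i$ has a \emph{cell} $(i,a)$ for each $a\in\{\pm2^l:l\in\mathbb Z\}$. The cell contains an accumulator $\theta_{i,a}\in[0,\beta_J]$ and a counter $z_{i,a}\in\{0,\dots,J\}$, both initially zero and both retained between requests. The value of the sensor is
\[
v_i:=\sum_a a\,p_{i,a},\qquad p_{i,a}:=(z_{i,a}/J)^2 .
\]

\medskip\noindent\textbf{(T3)} On a request with $\rho=0$, all cells are reset to zero. On a request with $\rho>0$, the cells evolve in an auxiliary time $s$ for as long as $v\notin K$. Let $g$ be a unit vector such that
\begin{equation}
\label{eq:sep}
\langle g,u-v\rangle\ge0\qquad\text{for all }u\in K ,
\end{equation}
for example the direction from $v$ to its projection on $K$. A cell is \emph{active} if $|a|\ge\varepsilon\rho/(16\sqrt q)$. Its rate is
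\[
f_{i,a}:=g_i\frac a\rho-\eta\frac{a^2}{\rho^2}\quad\text{if it is active},\qquad f_{i,a}:=0\quad\text{otherwise}.
\]
Omitting the indices, each cell follows the hybrid dynamics
\begin{equation}
\label{eq:cell}
\begin{aligned}
&\text{flow:}&\frac{d\theta}{ds}&=\begin{cases}0&\text{if }(\theta=0,\ f<0)\text{ or }(\theta=\beta_J,\ f>0),\\ f&\text{otherwise},\end{cases}\\
&\text{jump:}&z^+&=\begin{cases}z+1&\text{if }z<J\text{ and }\theta=\beta_{z+1},\\ z-1&\text{if }z>0\text{ and }\theta=\beta_{z-1}.\end{cases}
\end{aligned}
\end{equation}
Jumps have priority over flows and leave $\theta$ unchanged. Simultaneous jumps are all executed, after which $v$ is recomputed. If $v\in K$, it is returned as the answer. Otherwise $g$ is recomputed and the flow resumes.

\begin{theorem}
\label{thm:track}
For any $q\ge1$, any $\varepsilon\in(0,1]$ and any sequence of requests, the policy \textbf{(T1)}--\textbf{(T3)} answers each request after finitely many jumps. For every $k$ and every choice of points $u[j]\in K^\circ[j]$, $0\le j\le k$, the answers $v[0],\dots,v[k]$ satisfy
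\begin{equation}
\label{eq:ratio}
N(v)\le\Gamma(\varepsilon)\,N(u),\qquad \Gamma(\varepsilon):=2J^2\beta_J\le c\,\frac{\log^2(2/\varepsilon)}{\varepsilon^2}.
\end{equation}
\end{theorem}

The bound has no additive term, and $\Gamma$ does not depend on the range of the radii $\rho[k]$. Between jumps the rates are constant, so \eqref{eq:cell} is evaluated without numerical integration. The proof shows that only finitely many cells are nonzero at any time.

\begin{remark}[Comparison with related work]
\label{rem:lit1}
If the cost is the distance moved, the tracking problem is convex body chasing \cite{FL93}. Without a margin, the optimal Euclidean ratio is of the order of the dimension \cite{AGGT19,Chr26}. Dimension-free ratios are known for well-conditioned convex functions \cite{AGG20}. For packing and covering constraints with slack $\epsilon$ and row sparsity $d$, an $O(\epsilon^{-1}\log(d/\epsilon))$ ratio for the $\ell_1$ distance is proved in \cite{BBLS23}. Such bounds do not control the number of packets, because a short move may modify every coordinate. The tracking algorithms of \cite{YZ09} count messages, but one message refreshes the whole vector. For a single request, Theorem~\ref{thm:track} is a sparse approximation bound, in the spirit of \cite{SSZ10}.

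Several ingredients are borrowed. Margin-based mistake bounds go back to \cite{Nov62}, multiplicative weights for sparse targets to \cite{Lit88}, and their use for changing targets to \cite{AW98}. The reflected accumulator is the cumulative sum of \cite{Pag54}, and summing independent learners is a device of \cite{Cut19}. Giving slack to the online algorithm is standard in caching \cite{ST85,You02}. The step specific to the present problem is the spacing in \textbf{(T1)}--\textbf{(T2)}. It gives every hysteresis loop the same area $J^{-2}$, and it lets the quadratic term of $f$ pay for the jumps.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:track}}

We compare the weights $p$ with weights $p^*$ that represent $u$. The margin bounds $\sum f(p^*-p)$ from below during flows. The integral of the same quantity is bounded from above in terms of $N(u)$ and the number of jumps. A separate estimate on the jumps closes the argument.

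\step{Setup} A request with $\rho=0$ forces $u=0$ and returns the policy to its initial state. We may thus treat separately each stretch of requests with $\rho>0$. Let $U$ be the number of upward jumps in the stretch. The counters start from zero and stay nonnegative, so their total decrease, including a final reset, is at most $U$. A change of $v_i$ requires a change of some counter of sensor $i$. Hence it suffices to prove termination and
\begin{equation}
\label{eq:goal}
U\le J^2\beta_JN(u).
\end{equation}

Suppose that the requests before the $k$th have been answered after finitely many jumps. A cell can leave zero only if $\varepsilon\rho/(16\sqrt q)\le|a|<\rho/\eta$, so only finitely many cells move up to and during request $k$. Their rates are bounded, and between two jumps of a cell its accumulator travels at least $1/(2J-1)$. Therefore jumps do not accumulate in finite auxiliary time.

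Concatenate the auxiliary times of the requests, and fix any finite $\bar s$ reached before or at the answer to request $k$. All integrals below are over $[0,\bar s]$, and $U$ counts the upward jumps in this interval. We regard $u$, $g$ and $\rho$ as piecewise constant functions of $s$, which does not increase the number of changes of $u$.

If $u_i\neq0$, let $a$ be the scale with the sign of $u_i$ and $|u_i|\le|a|<2|u_i|$, and set $p^*_{i,a}:=u_i/a$. Set all other $p^*_{i,a}$ to zero. Then
\begin{equation}
\label{eq:pstar}
0\le p^*_{i,a}\le1,\qquad u_i=\sum_a a\,p^*_{i,a},\qquad \sum_{i,a}a^2p^*_{i,a}\le2|u|^2\le2\rho^2 .
\end{equation}
Finally, define the finite quantities
\[
W:=\sum_{(i,a)\text{ active}}\frac{a^2}{\rho^2}\,p_{i,a},\qquad E:=\int\Big(\frac\varepsilon2+\eta W\Big)ds .
\]

\step{Progress during flows} Since $u$ is in the core, $u-\varepsilon\rho g\in K$, and \eqref{eq:sep} gives
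\[
\sum_{i,a}g_i\frac a\rho\,(p^*_{i,a}-p_{i,a})=\frac{\langle g,u-v\rangle}{\rho}\ge\varepsilon .
\]
The inactive scales of one sensor satisfy $\sum|a|\le\varepsilon\rho/(4\sqrt q)$, and $\sum_i|g_i|\le\sqrt q$. So the inactive cells contribute at most $\varepsilon/4$ to this sum. By \eqref{eq:pstar}, the quadratic terms of $f$ that multiply $p^*$ add up to at most $2\eta=\varepsilon/4$. Hence
\begin{equation}
\label{eq:progress}
\sum_{i,a}f_{i,a}(p^*_{i,a}-p_{i,a})\ge\frac\varepsilon2+\eta W .
\end{equation}

\step{Loss due to hysteresis} Consider one cell. During flows, $\theta=0$ implies $p=0\le p^*$, and $\theta=\beta_J$ implies $p=1\ge p^*$. Thus $f(p^*-p)\le0$ in both exceptional cases of the flow in \eqref{eq:cell}, and
\begin{equation}
\label{eq:reflect}
\int f(p^*-p)\,ds\le\int p^*d\theta-\int p\,d\theta .
\end{equation}
While $u_i$ keeps a given nonzero value, exactly one cell of sensor $i$ has $p^*\ne0$, and its $p^*$ is a constant not exceeding one. That period contributes at most $\beta_J$ to $\int p^*d\theta$, and it begins with a change of $u_i$. Therefore
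\begin{equation}
\label{eq:comp}
\sum_{i,a}\int p^*_{i,a}\,d\theta_{i,a}\le\beta_JN(u).
\end{equation}

To bound $\int p\,d\theta$, split time into the stays of the counter at a fixed value. A stay at $z$ begins with $\theta=\beta_z$. A stay that ends with a jump $z-1\to z$, and one that ends with a jump $z\to z-1$, contribute respectively
\[
\frac{(z-1)^2}{J^2(2z-1)}\qquad\text{and}\qquad-\frac{z^2}{J^2(2z-1)} .
\]
Pair each jump $z\to z-1$ with the latest preceding jump $z-1\to z$. Each pair contributes exactly $-J^{-2}$. If the last, unfinished stay is at $z\ge1$, it contributes no less than it would by ending with a downward jump, and we pair it in the same way. If it is at $z=0$, it contributes nothing. Unpaired upward jumps give nonnegative contributions. The sum of $\int p\,d\theta$ over all cells is thus at least $-U/J^2$. Together with \eqref{eq:progress}--\eqref{eq:comp}, this gives
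\begin{equation}
\label{eq:E}
E\le\beta_JN(u)+\frac U{J^2}.
\end{equation}

\step{Number of jumps} An upward jump from $z$ requires $\theta$ to increase by $1/(2z+1)$ during the stay at $z$. Therefore
\begin{equation}
\label{eq:U0}
U\le\int\sum_{i,a}(2z_{i,a}+1)\max\{f_{i,a},0\}\,ds .
\end{equation}
Fix $i$ and write $b=|a|/\rho$ and $b_0=|g_i|/\eta$. A cell with $f>0$ is active, its scale has the sign of $g_i$, and it satisfies $b<b_0$ and $f\le|g_i|b$. The corresponding values of $b$ belong to a geometric progression of ratio two. Over these cells:
\begin{itemize}
\item the terms $|g_i|b$ add up to at most $2g_i^2/\eta$;
\item the terms $2z|g_i|b$ with $b<b_0/J$ add up to at most $4g_i^2/\eta$, because $z\le J$;
\item at most $1+\log_2J$ cells have $b_0/J\le b<b_0$, and each of them satisfies
\[
2z|g_i|b\le\frac\eta2z^2b^2+\frac2\eta g_i^2 .
\]
\end{itemize}
Summing over $i$ and using $z^2=J^2p$, $|g|=1$ and \eqref{eq:J}, the integrand of \eqref{eq:U0} is at most
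\[
\frac{\eta J^2}2W+\frac{2(4+\log_2J)}{\eta}\le\frac{J^2}2\Big(\eta W+\frac\varepsilon2\Big).
\]
Hence $U\le J^2E/2$.

\step{Termination and ratio} Substituting in \eqref{eq:E} yields $E\le2\beta_JN(u)$, and \eqref{eq:goal} follows. We also get $\bar s\le4\beta_JN(u)/\varepsilon$. Since the cores are nonempty, some sequence $u$ exists, so request $k$ is answered in finite auxiliary time and after finitely many jumps. Finally, \eqref{eq:J} gives $J^2\le c\,\varepsilon^{-2}\log(2/\varepsilon)$, and $\beta_J\le1+\log J$. This proves the estimate of $\Gamma$. \hfill$\square$

\section{State feedback: competitive transmission under a Lyapunov test}
\label{sec:state}

\subsection{The transmission policy}

We use the flow condition of the synchronous policy of \cite{FGNZ}, with the error term of the Lyapunov function removed. The resulting test is convex in $\nu$.

\medskip\noindent\textbf{(S1)} Take $P=P^T>0$ with $F^TP+PF\le-I$, and parameters $0<\gamma_x<\gamma_x^*\le1$ and $0\le\gamma_e^*<\gamma_e$. Define
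\begin{equation}
\label{eq:test}
\K(x):=\big\{\nu\,:\,2x^TP(Ax+B\nu)\le-\gamma_x|x|^2,\ \ |\nu-Cx|\le\gamma_e|x|\big\}.
\end{equation}
The \emph{strict test} $\K^*(x)$ is defined in the same way with $\gamma_x^*$ and $\gamma_e^*$.

\medskip\noindent\textbf{(S2)} Let $\ell:=|A|+|B|(|C|+\gamma_e)$, and take
\begin{equation}
\label{eq:eps}
\varepsilon:=\frac1{|C|+\gamma_e}\min\Big\{\frac{\gamma_x^*-\gamma_x}{2|PB|},\ \gamma_e-\gamma_e^*\Big\},\qquad 0<\Delta\le\frac{\gamma_x}{12|P|\ell^2}.
\end{equation}
At each tick, submit to the tracking policy the request $K[k]=\K(x(t_k))$, $\rho[k]=(|C|+\gamma_e)|x(t_k)|$, and set $\nu=v[k]$ on $[t_k,t_{k+1})$. Only the sensors whose value has changed transmit.

\medskip
For a given trajectory $x$, the benchmark is
\[
N_T^*:=\min\big\{N_T(u)\,:\,u(t_k)\in\K^*(x(t_k))\text{ for all }t_k\le T\big\}.
\]
The minimum ranges over all schedules, causal or not. It includes every schedule that passes the strict test at all times along $x$.

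\begin{theorem}
\label{thm:state}
Under Assumption~\ref{ass:stable}, consider the policy \textbf{(S1)}--\textbf{(S2)} and let $\lambda:=\gamma_x/(4|P|)$. For every $x(0)$, every disturbance $w$ and every $T\ge0$,
\begin{align}
|x(T)|_P&\le e^{-\lambda T}|x(0)|_P+\frac{4\sqrt{|P|}}{\lambda}\sup_{[0,T]}|w|,\label{eq:iss}\\
N_T(\nu)&\le\Gamma(\varepsilon)\,N^*_T,\label{eq:compstate}
\end{align}
where $N_T^*$ is evaluated along the trajectory generated by the policy.
\end{theorem}

Since $|\nu(t_k)|\le(|C|+\gamma_e)|x(t_k)|$, both $x$ and $\nu$ decay exponentially when $w=0$. The dwell time and the ratio depend on the loop only through matrix norms, and the ratio does not deteriorate as $\Delta\to0$.

The vector $g$ in \eqref{eq:sep} can be given explicitly. If $v$ violates the second inequality of \eqref{eq:test}, take $g=(y-v)/|y-v|$. If it violates only the first, take $g=-B^TPx/|B^TPx|$. The denominator is then nonzero, because $Cx$ satisfies that inequality. So the errors of the other sensors reach sensor $i$ only through the two sums $|v-y|^2$ and $x^TPB(v-y)$.

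If $2|PB|\gamma_e\le1-\gamma_x$, the first inequality of \eqref{eq:test} is redundant, and the test reduces to the condition $|e|\le\gamma_e|x|$ of \cite{Tab07}. In this case, at the price of a larger margin, the sensors need to send only samples and zeros.

\begin{corollary}
\label{cor:samples}
In the setting of Theorem~\ref{thm:state}, suppose that $2|PB|\gamma_e\le1-\gamma_x$ and $4\gamma_e^*<\gamma_e$. Define
\[
\delta:=\frac{\gamma_e}{4|C|+\gamma_e},\qquad\varepsilon':=\frac{\gamma_e-4\gamma_e^*}{4|C|+\gamma_e}.
\]
There is a policy, in which every packet of sensor $i$ carries either the current $y_i$ or zero, that satisfies \eqref{eq:iss} and $N_T(\nu)\le(2+\log_2(1/\delta))\,\Gamma(\varepsilon')\,N_T^*$.
\end{corollary}

\begin{remark}[Comparison with related work]
\label{rem:lit2}
The benchmark $N_T^*$ includes synchronous updates, as well as asynchronous updates under any run-time choice of weights or thresholds \cite{FGNZ,MC14,MT11}, whenever they enforce the strict test along the given trajectory. In this sense, one policy matches all such choices up to the factor $\Gamma(\varepsilon)$, with no weights to tune. The price is that the sensors share a clock and some information on their errors, which the asynchronous policy of \cite{FGNZ} does not need. Theorem~\ref{thm:lower} shows that sharing only $|x|$ is not enough. It also shows that serving the largest error first, as in the try-once-discard protocol \cite{WYB02}, is not enough.
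\end{remark}

\subsection{Proofs of Theorem~\ref{thm:state} and Corollary~\ref{cor:samples}}

We check that the strict test lies in the core, and then estimate $|x|_P$ between ticks. The corollary adds a local trigger to the tracking policy.

\step{Number of packets} The set $\K(x)$ is closed, convex and contained in $\rho\ball$, with $\rho=(|C|+\gamma_e)|x|$. By \eqref{eq:eps}, a displacement of $\nu$ of norm at most $\varepsilon\rho$ changes the left-hand sides in \eqref{eq:test} by at most $(\gamma_x^*-\gamma_x)|x|^2$ and $(\gamma_e-\gamma_e^*)|x|$. Hence the core contains $\K^*(x)$, which in turn contains $Cx$. Theorem~\ref{thm:track}, applied to the samples of an optimal schedule, gives \eqref{eq:compstate}.

\step{Lyapunov function between ticks} From \textbf{(S1)} we have $1\le2|P||F|\le2|P|\ell$, so $\ell\Delta\le1/6$ and $\lambda\le\ell/2$. Let $x_k=x(t_k)$ and $\xi=Ax_k+B\nu(t_k)$, so that $|\xi|\le\ell|x_k|$. For $0\le\tau\le\Delta$, the undisturbed solution at time $t_k+\tau$ is $x_k+\tau\xi+d$, where
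\[
|d|=\Big|\int_0^\tau(e^{At}-I)\xi\,dt\Big|\le\ell^2\tau^2|x_k| .
\]
Using $\nu(t_k)\in\K(x_k)$ and \eqref{eq:eps},
\[
|x_k+\tau\xi+d|_P^2\le|x_k|_P^2-\big(\gamma_x\tau-6|P|\ell^2\tau^2\big)|x_k|^2\le e^{-2\lambda\tau}|x_k|_P^2 .
\]
The disturbance adds at most $2\tau\sqrt{|P|}\sup|w|$ to $|x|_P$, and $2\tau\le\frac4\lambda(1-e^{-\lambda\tau})$. Induction on $k$ gives \eqref{eq:iss}.

\step{Samples and zeros} For Corollary~\ref{cor:samples}, run the tracking policy with margin $\varepsilon'$ on the sets $y+\frac{\gamma_e}4|x|\ball$, with $\rho=(|C|+\frac{\gamma_e}4)|x|$. Their cores contain $\K^*(x)$, so $N(v)\le\Gamma(\varepsilon')N^*_T$. The value $v$ is not sent. Instead, sensor $i$ transmits at a tick if
\begin{equation}
\label{eq:local}
|\nu_i-y_i|>3|v_i-y_i|+\delta|v_i| .
\end{equation}
It sends $y_i$ if $|v_i-y_i|\le|v_i|/2$, and zero otherwise. In both cases \eqref{eq:local} becomes false. Thus $|e|\le3|v-y|+\delta|v|\le\gamma_e|x|$ at every tick, and \eqref{eq:iss} follows as before.

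Consider a period in which $v_i$ is constant, and let $D=|\nu_i-v_i|$. After the first packet of the period, $D\le|v_i|$. At any later packet, \eqref{eq:local} implies $2|v_i-y_i|+\delta|v_i|<D$. So that packet carries $y_i$, reduces $D$ by at least half, and can occur only if $D>\delta|v_i|$. The period therefore contains at most $2+\log_2(1/\delta)$ packets. None is sent before the first change of $v_i$. \hfill$\square$

\section{Output feedback: competitive transmission across trajectories}
\label{sec:output}

\subsection{The transmission policy}

Theorem~\ref{thm:state} compares schedules on one trajectory and through one test. We now let the competitor drive the system itself, from the same $x(0)$ and under the same $w$, and we judge it by the resulting state.

Let $x_\nom$ and $y_\nom$ be the state and the output of the nominal loop. The deviation $\chi:=x-x_\nom$ satisfies $\chi(0)=0$ and
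\begin{equation}
\label{eq:chi}
\dot\chi=A\chi+B(\nu-y_\nom)=F\chi+B(\nu-y),\qquad y_\nom=y-C\chi .
\end{equation}
The sensing node can therefore compute $\chi$ and $y_\nom$ from $y$ and $\nu$ alone. This filter, and its use to correct the input, are taken from anti-windup design \cite{TK97}.

\medskip\noindent\textbf{(O1)} Take $h>0$ and a matrix $G\in\real^{q\times n}$, with $m$ nonzero rows, such that $\Phi(h)$ is Schur, where $\Phi(\tau):=e^{A\tau}+\int_0^\tau e^{At}dt\,BG$. Define
\[
\kappa:=(7+h|A|)\,e^{h|A|}\Big(1+\max_{0\le\tau\le h}|\Phi(\tau)|\sum_{j\ge0}|\Phi(h)^j|\Big).
\]

\noindent\textbf{(O2)} Given an amplitude $\mu>0$ and an accuracy $r>0$, let $H:=\lceil h|B|\mu/r\rceil$, $\Delta:=h/H$ and $\varepsilon:=1/(2H)$. At the tick $t_k=jh+l\Delta$, with $0\le l<H$, submit the request $\rho[k]=2\mu$,
\begin{equation}
\label{eq:reqout}
K[k]=\Big\{v\,:\,|v|\le2\mu,\ \ \Big|\int_{jh}^{t_k}B(v-y_\nom(t))\,dt\Big|\le(3+h|A|)r\Big\},
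\end{equation}
and apply on $[t_k,t_{k+1})$ the value
\begin{equation}
\label{eq:nuout}
\nu=\tilde\nu+G\chi(jh),\qquad\tilde\nu:=(l+1)\,v[k]-l\,v[k-1].
\end{equation}

Condition \textbf{(O1)} can always be met. If $A$ is Hurwitz, take $G=0$, $m=0$ and any $h$. In general, let $n_u$ be the number of eigenvalues of $A$ with nonnegative real part, counted with multiplicity. By Assumption~\ref{ass:stable}, the corresponding part of $(A,B)$ is controllable. Adding columns of $B$ one at a time, each enlarging its reachable subspace, we obtain a stabilizable pair from at most $n_u$ columns. So $A+BG$ is Hurwitz for some $G$ with $m\le n_u$, and $\Phi(h)=I+h(A+BG)+O(h^2)$ is Schur for small $h$.

\begin{theorem}
\label{thm:output}
Under Assumption~\ref{ass:stable}, consider the policy \textbf{(O1)}--\textbf{(O2)}, and let $x(0)$ and $w$ be such that $|y_\nom(t)|\le\mu$ for all $t$. Then $|x(t)-x_\nom(t)|\le\kappa r$ for all $t$.

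Moreover, let $u$ be any schedule with $|u|\le\mu$, and let $x^u$ be the solution of \eqref{eq:plant} with input $u$ and the same $x(0)$ and $w$. If $|x^u-x_\nom|\le r$ on $[0,T]$, then
\begin{equation}
\label{eq:compout}
N_T(\nu)\le c\,H^3\log^2(4H)\,N_T(u)+m\Big(\frac Th+1\Big).
\end{equation}
\end{theorem}

The competitor may know the whole disturbance in advance, and it obeys no Lyapunov test, clock or dwell time. It is thus the clairvoyant solution of a minimum attention problem, in the spirit of \cite{Bro97}. The constants $\kappa$ and $H$ involve the matrices only through norms, and $\kappa$ does not depend on $r$ or $\mu$. Our policy is allowed the larger deviation $\kappa r$, and also larger values, since \eqref{eq:nuout} only gives $|\nu|\le4H\mu+|G|\kappa r$. We do not claim that the power of $H$ is optimal.

\subsection{Proof of Theorem~\ref{thm:output}}

The running averages of a competing schedule lie in the cores of \eqref{eq:reqout}, which bounds the traffic. The input $\tilde\nu$ reproduces the running integrals of $By_\nom$, which bounds $\chi$.

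\step{Cores} We have $\Delta|B|\mu\le r$ and $\varepsilon\rho[k]=\mu/H$. A displacement of $v$ of norm at most $\mu/H$ changes the integral in \eqref{eq:reqout} by at most $r$. Hence the core contains every $v$ such that $|v|\le\mu$ and the integral has norm at most $(2+h|A|)r$. The average of $y_\nom$ over $[jh,t_k]$ is such a point, so the core is nonempty. For $l=0$, the average means the value at $jh$.

\step{Number of packets} The difference $\chi^u=x^u-x_\nom$ satisfies $B(u-y_\nom)=\dot\chi^u-A\chi^u$. For $t_k\le T$, this gives
\[
\Big|\int_{jh}^{t_k}B(u-y_\nom)\,dt\Big|\le(2+h|A|)r .
\]
So the average $\bar u[k]$ of $u$ over $[jh,t_k]$ belongs to $K^\circ[k]$.

If $t_k\in(j'h,(j'+1)h]$ and $u_i$ has no discontinuity in $(j'h,t_k]$, then $\bar u_i[k]=\bar u_i[k-1]$. Each packet of $u$ thus accounts for at most $H$ changes of $\bar u$, and Theorem~\ref{thm:track} gives $N(v)\le H\,\Gamma(\frac1{2H})N_T(u)$.

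By \eqref{eq:nuout}, $\tilde\nu_i$ can change at $t_k$ only if $v_i$ changed at step $k$ or $k-1$. The term $G\chi(jh)$ modifies at most $m$ components at each multiple of $h$. Hence $N_T(\nu)\le2N(v)+m(T/h+1)$, and \eqref{eq:compout} follows from \eqref{eq:ratio}.

\step{Deviation from the nominal state} For $t\in[jh,(j+1)h]$, let $Y(t):=\int_{jh}^tB(\tilde\nu-y_\nom)$. The values of $\tilde\nu$ telescope, so that $\int_{jh}^{t_{k+1}}\tilde\nu=(l+1)\Delta\,v[k]$. Since $v[k]\in K[k]$,
\[
|Y(t_{k+1})|\le(3+h|A|)r+3\Delta|B|\mu\le(6+h|A|)r .
\]
Between ticks $\tilde\nu$ is constant, so $Y$ differs from its linear interpolation by at most $\Delta|B|\mu\le r$. Thus $|Y|\le(7+h|A|)r$. From \eqref{eq:chi} and an integration by parts, for $0\le\tau\le h$,
\[
\chi(jh+\tau)=\Phi(\tau)\chi(jh)+Y(jh+\tau)+\int_0^\tau Ae^{A(\tau-t)}Y(jh+t)\,dt .
\]
The last two terms together have norm at most $d_0:=(7+h|A|)e^{h|A|}r$. Iterating with $\tau=h$ gives $|\chi(jh)|\le d_0\sum_{i\ge0}|\Phi(h)^i|$, and then $|\chi|\le\kappa r$ at all times. \hfill$\square$

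\section{Examples and lower bounds}
\label{sec:examples}

\subsection{A bank of integrators}

Consider $q$ measured integrators and one unmeasured stable mode,
\begin{equation}
\label{eq:example}
\dot y=-\nu+w_y,\qquad\dot\zeta=-\zeta+w_\zeta,\qquad x=(y,\zeta)\in\real^q\times\real .
\end{equation}
Here $F=-I$, and we take $P=I/2$. The first inequality of \eqref{eq:test} reads $\langle y,\nu\rangle+\zeta^2\ge\gamma_x|x|^2$.

Call a policy \emph{admissible} if it is deterministic and causal, acts at the ticks, and ensures $\nu(t_k)\in\K(x(t_k))$ for all $x(0)$, $w$ and $k$. Call it \emph{autonomous} if $\nu_i(t_k)$ depends only on the past packets and on the values of $y_i$ and $|x|$ at $t_0,\dots,t_k$.

\begin{theorem}
\label{thm:lower}
For system \eqref{eq:example}, each of the following occurs for a suitable initial state and bounded disturbance, which may depend on the policy.
\begin{enumerate}
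\item[(i)] Let $(\gamma_x,\gamma_e)=(\frac12,\sqrt q+\frac12)$ and $(\gamma_x^*,\gamma_e^*)=(1,\sqrt q)$, so that $\varepsilon=1/(2\sqrt q+3)$. Any admissible policy has $N_T(\nu)\to\infty$ and, for arbitrarily large $T$,
\[
N_T(\nu)\ge qN_T^*\ge\frac{N_T^*}{25\,\varepsilon^{2}} .
\]
\item[(ii)] Let $q=1$ and $(\gamma_x,\gamma_e)=(\gamma^*_x,\gamma^*_e)=(\frac12,\frac12)$, so that there is no margin. Any admissible policy transmits at every tick, while $N^*_T=1$.
\item[(iii)] Let $q=5$, $(\gamma_x,\gamma_e)=(\frac12,\frac12)$ and $(\gamma_x^*,\gamma_e^*)=(\frac34,\frac14)$, so that $\varepsilon=\frac16$. Any admissible autonomous policy transmits at every tick, while $N_T^*=0$.
\item[(iv)] Let $q=17$, with the other parameters as in (iii). The policy that repeatedly sends the sample with the largest error, until the test is passed, transmits at every tick, while $N_T^*\le16$.
\end{enumerate}
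\end{theorem}

By item (i), the ratios in Theorems~\ref{thm:track} and~\ref{thm:state} are optimal among deterministic policies, as functions of $\varepsilon$, up to the factor $\log^2(2/\varepsilon)$. On the trajectories of item (iii), the policy of Theorem~\ref{thm:state} sends nothing.

\begin{proof}
Once $\nu(t_k)$ is known, a constant disturbance on $[t_k,t_{k+1})$ can place $x(t_{k+1})$ anywhere. We therefore describe only the states at the ticks. These are bounded in all four cases, hence so are $\nu$ and $w$.

\step{Item (i)} We use rounds that start and end with $\nu=0$. Let $S$ be the set of sensors whose held value has been zero so far in the round. While $S\ne\emptyset$, present $y=\mathbf 1_S/\#S$ and $\zeta=0$. The test requires $\langle y,\nu\rangle>0$, so $S$ shrinks at every tick. When $S$ is empty, present $x=0$, which forces $\nu=0$. The policy has sent at least $2q$ packets in the round.

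Take $j$ in the last nonempty $S$, and let $u=\mathbf 1_{\{j\}}$. At every tick of the round except the last, $\langle y,u\rangle=1/\#S=|x|^2$ and $|u-y|\le1\le\sqrt q\,|x|$. So $u$ passes the strict test, and two packets per round suffice. Finally, $1/\varepsilon\le5\sqrt q$.

\step{Item (ii)} With $\zeta=0$ and $y>0$, the test is $\nu\in[y/2,3y/2]$. Starting from $[1,2]$, we maintain a nondegenerate interval of constants that have passed all tests so far. Pick an interior point $b$ different from the held value $\nu$. Present $y=2b$ if $\nu<b$, and $y=2b/3$ otherwise. Then $\nu$ fails the test, and a nondegenerate subinterval passes it.

\step{Item (iii)} Choose $\zeta$ so that $|x|=1$ at every tick. The two tests become $|e|\le\frac12$ and $|e|\le\frac14$. Given the past, choose $b_i\in\{\pm\frac14\}$ with $|b_i-\nu_i|\ge\frac14$. If $y=b$ were presented, the error would be at least $\sqrt5/4>\frac12$, so some sensor $i$ would transmit. By autonomy, this sensor also transmits when $y=b_i\mathbf 1_{\{i\}}$, which is what we present. The schedule $u=0$ always passes the strict test.

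\step{Item (iv)} Keep $|x|=1$ again, and present $y_1(t_k)=(-1)^k/4$ and $y_i=\frac18$ for $i\ge2$. At every tick the test fails and sensor $1$ has the largest error. After it transmits, $|e|=\frac12$, so no other sensor ever does. The constant schedule $u=(0,\frac18,\dots,\frac18)$ passes the strict test with $16$ packets.
\end{proof}

\subsection{An unstable scalar plant}

For unstable plants, an additive term in \eqref{eq:compout} cannot be avoided in general. Take $\dot x=x-2\nu+w$ and $y=x$, with $x(0)=0$ and $|w|\le1$, so that $|x_\nom|\le1$. While $\nu$ is constant, $\psi:=x-2\nu$ satisfies $\dot\psi=\psi+w$.

A competitor that knows $w$ can send the single value $u=\frac12\int_0^\infty e^{-t}w(t)\,dt$. This gives $|u|\le\frac12$ and $|\psi|\le1$, hence $|x^u-x_\nom|\le3$ forever.

Against a deterministic causal policy, choose $w=\pm1$ at time zero and after each packet, with the sign of $\psi$ (either sign if $\psi=0$). If the packets stop, $\psi$ diverges. So the policy needs infinitely many packets to keep the state bounded.

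\section{Conclusions}
\label{sec:conclusions}

Given a margin, a causal policy can keep the traffic of a linear event-triggered loop within a fixed factor of the hindsight minimum, for any number of sensors. For a Lyapunov test along the realized trajectory, the best factor that deterministic policies can guarantee in terms of the margin is $\varepsilon^{-2}$, up to a squared logarithm. A dimension-free factor also holds against bounded schedules that generate their own trajectories, with a constant loss in accuracy and an additive periodic traffic when the open loop is not exponentially stable.

The constants have not been optimized and are large: $\Gamma(1/6)$ is about $2\cdot10^5$. The logarithmic gap between Theorems~\ref{thm:track} and~\ref{thm:lower} remains open, as does the question of whether $\kappa$ in Theorem~\ref{thm:output} can be brought close to one.

\end{document}
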